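# A dimension-free growth bound and fast block descent for the Huber group LASSO on Gaussian-perturbed data

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Liu, Wu and Zhang proposed a cyclic block descent algorithm for the Huber group LASSO, with a theorem that its iterates converge to a minimizer. The available rates are sublinear, or contain an uncontrolled constant depending on the data, or require a sparse model and a large penalty.

**Results:** We consider a fixed number of datasets, each with $n$ observations of $p$ genes, where $p$ is comparable to $n$. The designs and the response are arbitrary arrays of bounded normalized size plus independent Gaussian noise of fixed positive variance. The Huber threshold and the normalized penalty are any fixed positive numbers. With probability exponentially close to one, the minimizer is unique and the objective grows quadratically around it, with a constant independent of $n$ and $p$. From a bounded starting point, the unmodified algorithm therefore reaches accuracy $\varepsilon$ in $O(\log^2p\,\log(1/\varepsilon))$ sweeps. With high probability it finds the exact zero pattern of the minimizer in $O(\log^3p)$ sweeps.

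**Conclusions:** In this regime noise alone makes the problem well conditioned. No sparsity or incoherence is assumed, and any fraction of the residuals may exceed the Huber threshold.

## Background

The Huber group LASSO [1] infers one gene network from several datasets. A group penalty gives the datasets a common topology, and the Huber loss limits the influence of outliers. Theorem 3 of [1] states that a cyclic block descent algorithm converges to a minimizer, without a rate. The last step of its proof passes from square-summable increments to convergence, which does not follow, but the conclusion holds by the general theory in [2].

Two kinds of rate are known for arbitrary data. The objective error after $t$ sweeps is $O(1/t)$ [3], and there is a recent bound of this type for exact coordinate descent with the Huber loss [4]. Error bounds for the group LASSO [5,6] give linear convergence, and they apply here because the Huber loss is a partial minimum of a quadratic plus an absolute value. Their constants depend on the data and can be arbitrarily bad.

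Statistical assumptions give quantitative linear rates [7–9]. These results use a sparse true model, restricted strong convexity and a penalty that dominates the noise. They also either stop at the statistical precision or add warm starts to the algorithm.

The closest work concerns $p$ proportional to $n$. For the ordinary LASSO with a centred Gaussian design, Bayati and Montanari [10], Miolane and Montanari [11], and Celentano, Montanari and Wei [12] prove stability of the minimizer by controlling the nearly active coordinates. In that special case our Theorem 1 is close to their estimates. For the $\ell_1$-penalized Huber loss, Bellec [13] obtains a related non-degeneracy property when sparsity and contamination are sufficiently small.

This study proves a dimension-free growth bound for the Huber group LASSO in the proportional regime, without any smallness condition. The design may have an arbitrary mean of bounded normalized operator norm, as in smoothed analysis [14]. To our knowledge the bound is new even for the LASSO with such designs. There are two obstacles. First, the asymptotic formulas used in [10–12] are not available for these designs, so we bound the number of nearly active constraints through the Jacobian of the dual solution. Second, more than $n$ groups may be active, and then no restricted eigenvalue bound holds uniformly over the directions of the groups. We therefore count approximate solutions of the optimality equations together with their flat directions.

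Several ingredients are borrowed. The passage from nearly active sets to stability follows [10–12], and the deletion of one predictor follows [15]. The net arguments are of the type in [16]. Our counting lemma is a discrete analogue of the Kac–Rice method, which was used to prove local convexity in [17].

The Model section gives the assumptions and the Results section states the theorems. Their limitations are discussed in the Conclusions section, and all proofs are in the Method section.

## Model

There are $m$ datasets with designs $X(k)\in\mathbb R^{n\times p}$ and responses $y(k)\in\mathbb R^n$. Put $N=mn$ and stack the responses into $y\in\mathbb R^N$. For $0<\delta\le\infty$ let

$$h(a)=\begin{cases}a^2/2,&|a|\le\delta,\\ \delta|a|-\delta^2/2,&|a|>\delta,\end{cases}\qquad \psi=h'.$$

A vector $b\in\mathbb R^{mp}$ has a part $b(k)\in\mathbb R^p$ for each dataset and a group $b_\ell\in\mathbb R^m$ for each gene. Define $A(k)=X(k)/\sqrt n$ and $(Ab)(k)=A(k)b(k)$. Let $A_\ell$ be the $N\times m$ submatrix acting on $b_\ell$. The objective is

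$$J(b)=f(b)+\lambda\sum_{\ell=1}^p\|b_\ell\|,\qquad f(b)=\sum_{j=1}^N h\big(y_j-(Ab)_j\big),\qquad\lambda>0. \tag{1}$$

Unmarked norms are Euclidean or operator norms. Up to the factor $2/m$, this is problem (10) of [1] for datasets of equal length, with coefficient vector $b/\sqrt n$ and tuning parameter $2\lambda\sqrt n/m$. The case $\delta=\infty$ is the group LASSO, and $m=1$ gives an $\ell_1$ penalty.

Fix $K\ge1$ and $\sigma>0$. We assume the following.

- **(A1)** $n/K\le p\le Kn$.
- **(A2)** $X(k)=\bar X(k)+\sigma G(k)$ and $y=\bar y+\sigma\xi$, where $\bar X(k)$ and $\bar y$ are deterministic and all entries of the $G(k)$ and of $\xi$ are independent standard normal variables.
- **(A3)** $\|\bar X(k)\|\le K\sqrt n$ for every $k$, and $\sum_jh(\bar y_j)\le Kn$.

No relation between $\bar y$ and $\bar X$ is required. For finite $\delta$, the condition on $\bar y$ only bounds its mean absolute value, so single outliers may be of order $n$.

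The results also apply when the rows of $(X(k),y(k))$ are independent Gaussian vectors with covariance between $K^{-1}I$ and $KI$ and with means satisfying (A3). Indeed, split off an independent $N(0,K^{-1}I)$ summand from each row and condition on the remainder. Outside an event of exponentially small probability, the remainder satisfies (A3) with a larger $K$. This covers the linear model $y(k)=X(k)\beta(k)+\text{noise}$ with well-conditioned Gaussian rows, Gaussian noise and bounded $\|\beta(k)\|$.

## Results

Write $\Delta(b)=J(b)-\min J$. The constants $c,C>0$ in the theorems depend only on $m,K,\sigma,\lambda$ and $\delta$.

### Growth of the objective

**Theorem 1.** *Assume (A1)–(A3). With probability at least $1-Ce^{-cn}$, the function $J$ has a unique minimizer $\hat b$, and*

$$\|b-\hat b\|^2\le C\Big(\Delta(b)+\frac{\Delta(b)^2}{n}\Big)\qquad\text{for all }b\in\mathbb R^{mp}. \tag{2}$$

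Noise cannot be omitted. Take $m=1$, $\delta>\lambda$, $A=[I,\ (1-a)I]$ with $0<a<1$, and $y=(\lambda+1)\mathbf 1$. Then $\hat b=(\mathbf 1,0)$. The point $b=(0,\mathbf 1/(1-a))$ has $\|b-\hat b\|^2\ge n$ and $\Delta(b)=\lambda na/(1-a)$, so (2) fails as $a\to0$.

### Convergence of the algorithm

Let $b^{(t)}$ be the iterate after $t$ sweeps of the algorithm of [1], recalled in (4) below.

**Theorem 2.** *Assume (A1)–(A3) and $\|b^{(0)}\|\le K\sqrt n$.*

*(a) With probability at least $1-Ce^{-cn}$, for all $t\ge0$,*

$$\frac{\|b^{(t)}-\hat b\|^2+\Delta(b^{(t)})}{n}\le C\exp\Big(-\frac{ct}{\log^2(2p)}\Big). \tag{3}$$

*(b) Let $0<\tau<1$. With probability at least $1-\tau-Ce^{-cn}$, the vectors $b^{(t)}$ and $\hat b$ have the same nonzero groups for all $t\ge C\log^2(2p)\log(2p/\tau)$.*

The quantity $\|b^{(t)}-\hat b\|^2/n$ is the squared error in the units of [1]. The bound (3) has no error floor. Part (b) concerns the zero pattern, which is the output used in network inference and is not determined by convergence of the coefficients alone.

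## Conclusions

For Gaussian-perturbed data with $p$ comparable to $n$, the convergence statement of [1] holds with a unique limit, a linear rate depending on the dimension only through $\log^2p$, and exact identification of the selected edges in polylogarithmically many sweeps.

The results are probabilistic and do not improve the worst-case bounds. The constants are not optimized, and we do not claim that the factor $\log^2p$ is necessary. For time-course data with independent Gaussian measurement noise, (A2) holds when a target gene is regressed on the other genes. It does not cover the target's own lagged column, which shares its noise with the response. Including that column, and allowing $p/n\to\infty$, are left open.

## Method

### Optimization algorithm

Let $L=\|A\|^2$, a Lipschitz constant of $\nabla f$. Let $\pi(v)=(1-\lambda/\|v\|)_+v$ on $\mathbb R^m$, with $\pi(0)=0$, and apply $\pi$ groupwise on $\mathbb R^{mp}$. In our units, one sweep of the algorithm of [1] performs

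$$b_\ell\leftarrow\frac1{2L}\,\pi\big(2Lb_\ell-\nabla_\ell f(b)\big),\qquad \ell=1,\dots,p. \tag{4}$$

We first record the progress of a sweep. The proof uses the classical dyadic splitting of Rademacher and Menshov. Logarithmic bounds of this type for quadratic losses appear in [18,19], and we need the lemma only as a tool.

**Lemma 3.** *Every update (4) does not increase $J$. With $q=\lceil\log_2p\rceil$, some $\zeta\in\partial J(b^{(t+1)})$ satisfies*

$$\|\zeta\|^2\le L(q+3)^2\big(J(b^{(t)})-J(b^{(t+1)})\big).$$

*Proof.* Let $z^0,\dots,z^p$ be the successive points of the sweep, and put $d=z^p-z^0$. Each update minimizes a $2L$-strongly convex model. Together with the Lipschitz bound, this gives $J(z^{\ell-1})-J(z^\ell)\ge\frac32L\|d_\ell\|^2$. The optimality condition of the update shows that

$$\zeta_\ell=\nabla_\ell f(z^p)-\nabla_\ell f(z^{\ell-1})-2Ld_\ell$$

defines a subgradient at $z^p$.

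Put $a_i(\ell)=2^i\lfloor(\ell-1)/2^i\rfloor$, so that $a_0(\ell)=\ell-1$ and $a_q(\ell)=0$. Fix $i<q$ and collect the indices $\ell$ with the same value of $a_i(\ell)$. The nonempty intervals $(a_{i+1}(\ell),a_i(\ell)]$ belonging to different collections are disjoint. Hence

$$\sum_\ell\big\|\nabla_\ell f(z^{a_i(\ell)})-\nabla_\ell f(z^{a_{i+1}(\ell)})\big\|^2\le L^2\|d\|^2.$$

Summing the norms over $i$ and using $\|\nabla f(z^p)-\nabla f(z^0)\|\le L\|d\|$ gives $\|\zeta\|\le(q+3)L\|d\|$. ∎

### Optimality conditions

Minimizers exist because $\lambda>0$. For a minimizer $\hat b$ put

$$r=y-A\hat b,\qquad\theta=\psi(r),\qquad g=A^T\theta,\qquad s=\hat b+g.$$

Optimality means that $\|g_\ell\|\le\lambda$ and $\lambda\hat b_\ell=\|\hat b_\ell\|g_\ell$ for all $\ell$. Equivalently, $\hat b=\pi(s)$. Thus

$$y=r+A\pi(s),\qquad A^T\psi(r)=s-\pi(s). \tag{5}$$

Let $D=\{\theta':\|\theta'\|_\infty\le\delta,\ \|A_\ell^T\theta'\|\le\lambda\text{ for all }\ell\}$. For $\theta'\in D$ we have $\langle r-\theta,\theta'-\theta\rangle\le0$ and $\langle A\hat b,\theta'-\theta\rangle\le0$. So $\theta=\theta(y)$ is the projection of $y$ on $D$. It is the same for all minimizers and is 1-Lipschitz in $y$.

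Let $\theta^\ell(\cdot)$ be the corresponding projection for the problem with group $\ell$ deleted. This map does not depend on $A_\ell$. Fixing $b_\ell=\hat b_\ell$ in (1) shows that

$$\theta=\theta^\ell(y-A_\ell\hat b_\ell),\qquad\text{and hence}\qquad\|\theta-\theta^\ell(y)\|\le\|A\|\,\|\hat b_\ell\|. \tag{6}$$

### Conditioning analysis

An event is called *likely* if its probability is at least $1-Ce^{-cn}$. Constants may change between occurrences and may depend on auxiliary parameters already fixed, but never on the mesh $\rho$ of a net. We may assume that $n$ is large.

We use three standard facts [20,21].

- The bounds $\|A\|\le C$ and $\|\xi\|\le C\sqrt n$ are likely.
- For $\rho\le1$, the unit sphere of a $q$-dimensional space has a $\rho$-net with at most $(3/\rho)^q$ points.
- If a set has standard Gaussian measure at least $a>0$, its $R$-neighbourhood has measure at least $1-e^{-(R-R_a)^2/2}$ for $R\ge R_a$, where $R_a$ depends only on $a$.

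Also, if $Z$ is Gaussian in $\mathbb R^q$ with any mean and with covariance at least $a^2I$, then multiplying its maximal density by the volume of a ball gives

$$\mathbb P(\|Z\|\le\rho\sqrt n)\le(en/q)^{q/2}(\rho/a)^q\le e^{n/2}(\rho/a)^q. \tag{7}$$

We begin with sparse vectors.

**Lemma 4.** *For $0<u\le1$ there is $c_u>0$ such that the following is likely. For every $k$, every set $I$ of at least $un$ observations of dataset $k$, and every $v\in\mathbb R^p$ with at most $un/2$ nonzero entries, $\|(A(k)v)_I\|\ge c_u\|v\|$.*

*Proof.* Suppose that $\|A\|\le C$ and that a unit vector $v$ has $\|(A(k)v)_I\|<\rho$. A point $v^\circ$ of a $\rho$-net on the same support then has $\|(A(k)v^\circ)_I\|\le C\rho$. By (7), the union of these events has probability at most $m2^{n+p}(3/\rho)^{un/2}e^{n/2}(C\rho)^{un}$. This is below $e^{-n}$ for small fixed $\rho$. ∎

Next we bound the primal and dual solutions.

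**Lemma 5.** *There is a likely event $\mathcal B$ on which $\|A\|\le C$, $J(0)\le Cn$, and every minimizer satisfies*

$$\sum_\ell\|\hat b_\ell\|+\|r\|_1\le Cn,\qquad\|\hat b\|\le C\sqrt n,\qquad c\sqrt n\le\|\theta(k)\|\le C\sqrt n\quad\text{for all }k.$$

*The same is true for the problem with any one group deleted.*

*Proof.* We use

$$h(a+a')\le2h(a)+a'^2,\qquad|a|\le C(1+h(a)),\qquad\psi(a)^2\le2h(a).$$

The first inequality and (A3) make $J(0)\le Cn$ likely. Since $J(\hat b)\le J(0)$, the quantities $\sum_\ell\|\hat b_\ell\|$, $\|r\|_1$, $\|y\|_1$ and $\|\theta\|^2$ are then at most $Cn$.

Write $\hat b(k)=v+v'$, where $v$ keeps the $\lfloor n/4\rfloor$ entries of largest modulus. Then

$$\|v'\|\le\|\hat b(k)\|_1/\sqrt{\lfloor n/4\rfloor}\le C\sqrt n. \tag{8}$$

It follows that $\|A(k)v\|_1\le Cn$, so at least half of the entries of $A(k)v$ are bounded by a constant. Lemma 4 with $u=1/2$ gives $\|v\|\le C\sqrt n$. This bounds $\|\hat b\|$.

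Suppose now that $\|\theta(k)\|\le\rho\sqrt n$. From $\lambda\hat b_\ell(k)=\|\hat b_\ell\|g_\ell(k)$ and the Cauchy–Schwarz inequality we get $\|\hat b(k)\|_1\le C\rho n$. The first inequality in (8) then gives $\|v'\|\le C\rho\sqrt n$. For small $\rho$, the vector $r(k)-\theta(k)$ has at most $\rho^2n/\delta^2\le n/4$ nonzero entries. Since

$$y(k)=A(k)v+\big(r(k)-\theta(k)\big)+\big(\theta(k)+A(k)v'\big),$$

the vector $y(k)$ is within $C\rho\sqrt n$ of the span of at most $n/4$ columns of $A(k)$ and at most $n/4$ coordinate vectors. Given $A$, there are at most $2^{n+p}$ such spans. By (7), this event has probability at most $2^{n+p}e^{n/2}(C\rho)^{n/2}$, which is below $e^{-n}$ for small fixed $\rho$.

The lower bound on $p$ was not used, so a group may be deleted. ∎

For a given minimizer, call an observation $j$ *$\kappa$-critical* if $\big||r_j|-\delta\big|\le\kappa$. Call a group $\ell$ *$\kappa$-critical* if $\big|\|s_\ell\|-\lambda\big|\le\kappa$ or $\min_k|s_\ell(k)|\le\kappa$. A subspace $W=\bigoplus_\ell W_\ell$ is *adapted* if each $W_\ell$ is $\{0\}$, or $\mathbb R^m$, or the line $\mathbb Rs_\ell$, the last choice being allowed only when $\|s_\ell\|\ge\lambda/2$.

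The system (5) has as many equations as unknowns. The next lemma shows that it is very unlikely to satisfy linearly many further conditions.

**Lemma 6.** *(a) For every $\eta>0$ there is $\kappa>0$ such that it is likely that every minimizer has at most $\eta n$ $\kappa$-critical observations and groups in total.*

*(b) For all $u,\alpha>0$ there is $\rho>0$ such that the following is likely. For every minimizer, every adapted $W$ and every set $I$ of observations with $|I|\ge\dim W+un$,*

$$\|(Aw)_I\|\ge\rho\|w\|\qquad\text{whenever }w\in W\text{ and }\min_k\|w(k)\|\ge\alpha\|w\|.$$

*Proof.* On $\mathcal B$, round $(r,s)$ to a nearest point $(r^\circ,s^\circ)$ of the lattice $\rho\mathbb Z^{N+mp}$, and put $\theta^\circ=\psi(r^\circ)$. The maps $\psi$, $\pi$ and $\mathrm{id}-\pi$ are 1-Lipschitz. For small $\rho$, the rounded point therefore lies in the deterministic set $\Lambda$ of lattice points with $\|(r^\circ,s^\circ)\|_1\le Cn$ and $\min_k\|\theta^\circ(k)\|\ge c\sqrt n$. By (5) it satisfies

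$$\|A^T\theta^\circ-s^\circ+\pi(s^\circ)\|\le C\rho\sqrt n, \tag{9}$$

$$\|y-r^\circ-A\pi(s^\circ)\|\le C\rho\sqrt n. \tag{10}$$

Fix a point of $\Lambda$. The vector $A^T\theta^\circ$ is Gaussian with covariance at least $cI$, so (9) has probability at most $C^n\rho^{mp}$. Given $A$, (10) has probability at most $C^n\rho^N$. Moreover, $\sum_{a\in\rho\mathbb Z}e^{-|a|}\le C/\rho$, and so

$$|\Lambda|\le e^{Cn}\sum_{(r^\circ,s^\circ)}e^{-\|(r^\circ,s^\circ)\|_1}\le C^n\rho^{-N-mp}. \tag{11}$$

(a) Take $\kappa=\rho$. The sum in (11) is a product over observations and groups. A critical observation leaves at most $C$ values for $r_j^\circ$, so its factor is $C$ instead of $C/\rho$. For a critical group, either $s_\ell^\circ$ is in a shell of width $C\rho$ around the sphere of radius $\lambda$, or one of its entries has at most $C$ possible values. Its factor is thus $C\rho^{1-m}$ instead of $C\rho^{-m}$.

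There are at most $2^{N+p}$ choices of the critical indices. The probability that $\mathcal B$ holds and the claim fails is therefore at most $C^n\rho^{\eta n}$. Choose $\rho$ small.

(b) Suppose that a unit vector $w$ violates the claim. Form $W^\circ$ from $W$ by replacing each line $\mathbb Rs_\ell$ with $\mathbb Rs_\ell^\circ$. The unit vectors of these two lines differ by at most $C\rho$. Hence $w$ is within $C\rho$ of a point $w^\circ$ of a fixed $\rho$-net of the unit sphere of $W^\circ$. For small $\rho$ we have $\min_k\|w^\circ(k)\|\ge\alpha/2$ and

$$\|(Aw^\circ)_I\|\le C\rho. \tag{12}$$

Fix the lattice point, $I$, $W^\circ$ and $w^\circ$, and condition on $A^T\theta^\circ$. The vectors $\sqrt nA(k)w^\circ(k)$ are then independent and Gaussian. The $k$th has covariance $\sigma^2\|w^\circ(k)\|^2$ times the projection on $\theta^\circ(k)^\perp$.

The vectors supported on $I$ and orthogonal to all the $\theta^\circ(k)$ form a space of dimension at least $|I|-m$. On this space the covariance is at least $\sigma^2\alpha^2I/4$. By (7), the conditional probability of (12) is at most $e^{n/2}(C\rho/\alpha)^{|I|-m}$.

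The events (9) and (12) depend only on $A$, so the conditional bound for (10) still applies. For each lattice point there are at most $2^N3^p$ choices of $I$ and $W^\circ$, and at most $(3/\rho)^{\dim W}$ choices of $w^\circ$. With (11), the failure probability on $\mathcal B$ is at most $C^n\rho^{un-m}$, where $C$ depends on $\alpha$. Choose $\rho$ small. ∎

To apply part (b), we must show that the active constraints of $D$ leave linearly many free directions. Let $V$ be the Jacobian of $y\mapsto\theta(y)$. It exists almost surely by Rademacher's theorem, and $\|V\|\le1$. Let $P_k$ be the coordinate projection on dataset $k$.

**Lemma 7.** *For every $k$, $\mathbb E\operatorname{rank}(P_kV)\ge cn$.*

*Proof.* Let $x_\ell\in\mathbb R^N$ be the $k$th column of $A_\ell$, and let $\bar x_\ell$ and $\bar A_\ell$ denote the means of $x_\ell$ and $A_\ell$. Let $V^\ell(\cdot)$ be the Jacobian of $\theta^\ell$. Let $\mathcal F_\ell$ be the $\sigma$-field generated by $y$ and the groups other than $\ell$.

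*Step 1: many deleted constraints are violated.* Given $\mathcal F_\ell$, the variable $x_\ell^T\theta^\ell(y)$ is Gaussian with variance $\sigma^2\|P_k\theta^\ell(y)\|^2/n$. By Lemma 5 it is likely that this variance is at least $c$. Whatever the conditional mean is, we obtain

$$\mathbb P\big(|x_\ell^T\theta^\ell(y)|\ge\lambda+1\big)\ge c_1>0. \tag{13}$$

Let $C_0$ be the bound for $\|A\|$ on $\mathcal B$, and define

$$\varphi_\ell(v)=\mathbf 1_{\{\|A\|\le C_0\}}\big|x_\ell^T\big(\theta^\ell(y)-\theta^\ell(y-A_\ell v)\big)\big|,\qquad v\in\mathbb R^m.$$

On $\mathcal B$, choose any minimizer. All but $Cn/T$ groups have $\|\hat b_\ell\|\le T$. If such a group satisfies the inequality in (13), then (6) and $|x_\ell^T\theta|\le\lambda$ give $\varphi_\ell(\hat b_\ell)\ge1$.

The function $\varphi_\ell$ is $C_0^2$-Lipschitz. It is therefore at least $1/2$ at some point of a fixed finite $1/(2C_0^2)$-net $\mathcal N$ of the ball of radius $T$ in $\mathbb R^m$. Take $T$ to be a large constant. Since $p\ge n/K$, we get

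$$\sum_\ell\sum_{v\in\mathcal N}\mathbb E\varphi_\ell(v)\ge\tfrac12\big(c_1p-p\,\mathbb P(\mathcal B^c)-Cn/T\big)\ge cn. \tag{14}$$

*Step 2: the deleted problems have large Jacobians.* For a fixed vector $a$ and $F\ge0$, the Gaussian likelihood ratio and the Cauchy–Schwarz inequality give

$$\mathbb EF(y-a)\le e^{\|a\|^2/(2\sigma^2)}\big(\mathbb EF(y)^2\big)^{1/2}.$$

Integrate the derivative of $\theta^\ell$ along the segment from $y$ to $y-A_\ell v$. By Fubini's theorem, it almost surely exists at almost every point of that segment. Applying the last inequality conditionally on $A$ yields, for $v\in\mathcal N$,

$$\mathbb E\varphi_\ell(v)\le C_0T\int_0^1\mathbb E\Big[\mathbf 1_{\{\|A\|\le C_0\}}\|V^\ell(y-tA_\ell v)^Tx_\ell\|\Big]dt\le C(\mathbb EQ_\ell)^{1/2},$$

where

$$Q_\ell=\mathbb E\big[\|V^\ell(y)^Tx_\ell\|^2\,\big|\,\mathcal F_\ell\big]=\|V^\ell(y)^T\bar x_\ell\|^2+\frac{\sigma^2}{n}\|P_kV^\ell(y)\|_F^2\le K^2+\sigma^2.$$

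Now (14) and the Cauchy–Schwarz inequality give $\sum_\ell\mathbb EQ_\ell\ge c_2n$.

*Step 3: return to the full problem.* Let $\mathcal R_\ell\in\mathcal F_\ell$ be the event that $\|\bar A_\ell^T\theta^\ell(y)\|\le M$ and that all the norms $\|P_{k'}\theta^\ell(y)\|$ obey the two-sided bounds of Lemma 5. On $\mathcal B$, (6) gives

$$\sum_\ell\|\bar A_\ell^T\theta^\ell(y)\|\le\sqrt p\,K\|\theta\|+KC_0\sum_\ell\|\hat b_\ell\|\le Cn.$$

Hence $\sum_\ell\mathbb P(\mathcal R_\ell^c)\le Cn/M+Cpe^{-cn}$. Since $Q_\ell$ is bounded, a large constant $M$ gives $\sum_\ell\mathbb E[Q_\ell\mathbf 1_{\mathcal R_\ell}]\ge c_2n/2$.

Let $\mathcal I_\ell$ be the event $\|A_\ell^T\theta^\ell(y)\|<\lambda$. On $\mathcal R_\ell$, the conditional law of $A_\ell^T\theta^\ell(y)$ is Gaussian with bounded mean and with covariance between $cI$ and $CI$. So $\mathbb P(\mathcal I_\ell\mid\mathcal F_\ell)\ge c$ on $\mathcal R_\ell$, and

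$$\sum_\ell\mathbb E[Q_\ell\mathbf 1_{\mathcal I_\ell}]\ge cn.$$

On $\mathcal I_\ell$ the projections $\theta(\cdot)$ and $\theta^\ell(\cdot)$ agree near $y$, so $V^\ell(y)=V$. Therefore

$$\sum_\ell Q_\ell\mathbf 1_{\mathcal I_\ell}\le\big(K^2+\sigma^2p/n\big)\|P_kV\|_F^2\le C\operatorname{rank}(P_kV).$$

Taking expectations completes the proof. ∎

Call an observation *$\kappa$-tight* if $|\theta_j|\ge\delta-\kappa$, and a group *$\kappa$-tight* if $\|g_\ell\|\ge\lambda-\kappa$. These notions depend only on the data. We now turn the expectation in Lemma 7 into a likely bound.

**Lemma 8.** *There are $0<u\le1$ and $0<\kappa\le\lambda/2$ such that the following is likely. At most $N-2un$ observations and groups in total are $\kappa$-tight, and each dataset has at least $2un$ observations that are not $\kappa$-tight.*

*Proof.* Fix $k$. Since $\operatorname{rank}(P_kV)\le n$, Lemma 7 gives $u>0$ such that $\operatorname{rank}(P_kV)\ge4un$ with probability at least $4u$. By Lemma 6(a), choose $\kappa\le\lambda/2$ so that it is likely that every minimizer has at most $un$ indices that are $2\kappa$-critical. Let $\mathcal E_k$ be the intersection of these two events with $\mathcal B$. Then $\mathbb P(\mathcal E_k)\ge2u$.

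Consider data in $\mathcal E_k$. If $|\theta_j|=\delta$, then $\theta_j(\cdot)^2$ is maximal at $y$, so $V^Te_j=0$. Likewise $V^TA_\ell g_\ell=0$ if $\|g_\ell\|=\lambda$.

The vector $y-\theta$ is a nonnegative combination of these vectors $\theta_je_j$ and $A_\ell g_\ell$. Conversely, every such representation defines a minimizer, by the optimality conditions. By Carathéodory's theorem, choose one in which the vectors with positive coefficients are linearly independent. They lie in $\ker V^T$, so there are at most $N-4un$ of them.

Any other $2\kappa$-tight index has $r_j=\theta_j$ or $s_\ell=g_\ell$, and so is $2\kappa$-critical for this minimizer. Thus at most $N-3un$ indices are $2\kappa$-tight. Similarly, at least $4un$ rows of $P_kV$ are nonzero, so at least $4un$ observations of dataset $k$ have $|\theta_j|<\delta$. At least $3un$ of them are not $2\kappa$-tight.

Fix a small $\nu>0$. By Gaussian concentration, it is likely that $(A,y)\in\mathcal B$ and that some $(A',y')\in\mathcal E_k$ satisfies

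$$\|A-A'\|\le\sigma\nu,\qquad\|y-y'\|\le\sigma\nu\sqrt n.$$

Let $\theta'$ and $g'$ belong to $(A',y')$. By Lemma 5,

$$\langle\theta',A\hat b\rangle\le\lambda\sum_\ell\|\hat b_\ell\|+\|\theta'\|\,\|A-A'\|\,\|\hat b\|\le\langle\theta,A\hat b\rangle+C\nu n.$$

Also $\langle r-\theta,\theta'-\theta\rangle\le0$. Hence $\langle y-\theta,\theta'-\theta\rangle\le C\nu n$. Adding the inequality with the two datasets $(A,y)$ and $(A',y')$ exchanged gives $\|\theta-\theta'\|^2\le C\nu n$, and then $\|g-g'\|^2\le C\nu n$.

At most $C\nu n/\kappa^2$ entries of $\theta$ and groups of $g$ therefore move by more than $\kappa$. For small $\nu$ this number is at most $un$. Every other $\kappa$-tight index of $(A,y)$ is $2\kappa$-tight for $(A',y')$. Intersecting over the $m$ values of $k$ proves the lemma. ∎

### Convergence analysis

We first combine the lemmas into the growth bound.

*Proof of Theorem 1.* Take $u$ and $\kappa$ from Lemma 8. Take $\kappa'$ from Lemma 6(a) with $\eta=u/(4m)$. We work on the intersection of $\mathcal B$, the events of these two lemmas, the event of Lemma 4 for $u$, and the event of Lemma 6(b) for $u$ and a constant $\alpha$ chosen below.

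Fix a minimizer $\hat b$ and put $d=b-\hat b$. The optimality conditions give

$$\Delta(b)=\sum_j\big[h(r_j-(Ad)_j)-h(r_j)+\theta_j(Ad)_j\big]+\sum_\ell\big[\lambda\|b_\ell\|-\langle g_\ell,b_\ell\rangle\big], \tag{15}$$

and every bracket is nonnegative. Suppose first that $\Delta(b)\le c_0n$, where $c_0=\min(1,u\kappa^2/4)$. Let $O$ and $S$ be the sets of $\kappa$-tight observations and groups.

For $j\notin O$, the bracket in (15) equals $(Ad)_j^2/2$ if $|(Ad)_j|\le\kappa$, and is at least $\kappa^2/2$ otherwise. The second case occurs at most $un/2$ times. Let $I$ be the set of $j\notin O$ in the first case. By Lemma 8, $I$ contains at least $un$ observations of each dataset, and $|I|\ge|S|+3un/2$.

Both $\sum_\ell\|b_\ell\|$ and $\sum_\ell\|\hat b_\ell\|$ are at most $Cn$. Fix a constant $M$ such that at most $un/(4m)$ groups have $\max(\|b_\ell\|,\|\hat b_\ell\|)>M$. Let $B$ consist of these groups and the $\kappa'$-critical groups, so that $|B|\le un/(2m)$. Define

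$$W_\ell=\begin{cases}\mathbb R^m,&\ell\in B,\\ \mathbb Rs_\ell,&\ell\in S\setminus B,\\ \{0\},&\text{otherwise.}\end{cases}$$

For $\ell\in S$, the vectors $s_\ell$, $g_\ell$ and $\hat b_\ell$ lie on one ray, and $\|s_\ell\|\ge\lambda/2$. So $W$ is adapted, and $\dim W\le|S|+un/2\le|I|-un$.

If $\ell\notin S\cup B$, then $\hat b_\ell=0$ and the bracket of group $\ell$ is at least $\kappa\|b_\ell\|\ge\kappa\|d_\ell\|^2/M$. If $\ell\in S\setminus B$, let $b_\ell^\parallel$ be the projection of $b_\ell$ on $W_\ell$. The bracket is then at least

$$\lambda\big(\|b_\ell\|-\|b_\ell^\parallel\|\big)\ge\frac{\lambda}{2M}\operatorname{dist}(b_\ell,W_\ell)^2=\frac{\lambda}{2M}\operatorname{dist}(d_\ell,W_\ell)^2.$$

Consequently,

$$\Delta(b)\ge\tfrac12\|(Ad)_I\|^2+c\operatorname{dist}(d,W)^2. \tag{16}$$

We claim that $\|(Aw)_I\|\ge c\|w\|$ for all $w\in W$. Lemma 6(b) gives this when $\min_k\|w(k)\|\ge\alpha\|w\|$.

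Otherwise $\|w(k)\|<\alpha\|w\|$ for some $k$. Write $w=w'+w''$, with $w'$ supported on $S\setminus B$ and $w''$ on $B$. For $\ell\in S\setminus B$ we have $|s_\ell(k)|>\kappa'$ and $\|s_\ell\|\le M+\lambda$. Hence $\|w'\|\le(M+\lambda)\alpha\|w\|/\kappa'$. Applying Lemma 4 to $w''$ in each dataset gives

$$\|(Aw)_I\|\ge c_u\|w\|-(c_u+\|A\|)\|w'\|\ge\tfrac12c_u\|w\|$$

for a small constant $\alpha$. This choice of $\alpha$ depends only on constants fixed earlier, and the claim follows.

Apply the claim to the projection of $d$ on $W$. It gives $\|d\|\le C\|(Ad)_I\|+C\operatorname{dist}(d,W)$. By (16), $\|b-\hat b\|^2\le C\Delta(b)$. In particular the minimizer is unique.

If $\Delta(b)>c_0n$, put $a=c_0n/\Delta(b)$. Convexity gives $\Delta(\hat b+ad)\le c_0n$, so $a^2\|d\|^2\le Cn$. This yields $\|d\|^2\le C\Delta(b)^2/n$ and proves (2). ∎

Finally, we apply the growth bound to the iterates.

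*Proof of Theorem 2.* (a) Work on the event of Theorem 1, which we have taken inside $\mathcal B$. There

$$J(b^{(0)})\le2J(0)+\|Ab^{(0)}\|^2+\lambda\sqrt p\,\|b^{(0)}\|\le Cn.$$

By Lemma 3 and (2), every point $z$ visited by the algorithm, including the points within a sweep, satisfies $\|z-\hat b\|^2\le C\Delta(z)$.

Put $\Delta_t=\Delta(b^{(t)})$. For the subgradient $\zeta$ of Lemma 3, convexity gives

$$\Delta_{t+1}\le\|\zeta\|\,\|b^{(t+1)}-\hat b\|\le C\|\zeta\|\sqrt{\Delta_{t+1}}.$$

Since $L\le C$, it follows that $\Delta_{t+1}\le C\log^2(2p)\,(\Delta_t-\Delta_{t+1})$. Iteration gives (3). The same bound holds for every point visited during sweep $t+1$.

(b) Put $g^\ell=A_\ell^T\theta^\ell(y)$. By Lemma 5, it is likely that the conditional density of $g^\ell$ given $\mathcal F_\ell$ is at most $C$. For $0<\rho\le1$ this gives

$$\mathbb P\big(\big|\|g^\ell\|-\lambda\big|\le\rho\big)\le C\rho+Ce^{-cn}.$$

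Take $\rho=c\tau/p$. With probability at least $1-\tau-Ce^{-cn}$, part (a) holds and $\big|\|g^\ell\|-\lambda\big|>\rho$ for all $\ell$.

By (6), $\|g_\ell-g^\ell\|\le L\|\hat b_\ell\|$. If $\hat b_\ell\ne0$, then $\|g_\ell\|=\lambda$, and so $\|\hat b_\ell\|>\rho/L$. If $\hat b_\ell=0$, then $g_\ell=g^\ell$, and so $\|g_\ell\|<\lambda-\rho$.

By part (a), after $C\log^2(2p)\log(2p/\tau)$ sweeps every visited point $z$ satisfies $\|z-\hat b\|\le\rho/(3L)$. The nonzero groups of $\hat b$ are then nonzero in $z$. For a zero group, $g=-\nabla f(\hat b)$ gives

$$\|2Lz_\ell-\nabla_\ell f(z)\|\le\|g_\ell\|+3L\|z-\hat b\|<\lambda.$$

The update (4) therefore sets this group to zero in every subsequent sweep. ∎
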